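# Fictitious Play Beyond One Half: The Optimal Approximation Guarantee of a Run

Claude

*Autonomous unpublished manuscript*

***Abstract*— Conitzer proved that the empirical distributions of $r$ rounds of fictitious play form an $(r+1)/(2r)$-equilibrium. Goldberg, Savani, Sørensen and Ventre showed that, even in finite games, these distributions can keep a regret close to $1/2$ forever. We show that the same run always contains a substantially better approximate equilibrium, and we determine the optimal constant: $\epsilon^*=(7-\sqrt{17})/8\approx 0.3596$. In every two-player game with at most $n$ actions per player, for every initial pair of actions and every tie-breaking rule, one of $r^2+1$ explicit reweightings of the first $r$ rounds is an $(\epsilon^*+O(\log n/\log r))$-equilibrium. All but one of these reweightings simply let the two players stop at different rounds. Conversely, for every $\delta>0$ there is a finite game in which no profile supported on the actions that fictitious play ever uses is an $(\epsilon^*-\delta)$-equilibrium. For symmetric runs of symmetric games the optimal constant is $1/3$, and it is attained by averaging over an interval of rounds.**

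## I. Introduction

Finding a Nash equilibrium of a two-player game is PPAD-complete [5], [7], so it is natural to ask how close simple procedures can get. This paper answers that question, in the worst case, for procedures that run fictitious play and then mix the actions it has produced. All payoffs lie in $[0,1]$, and approximation is additive.

### A. Approximate Nash equilibrium

Polynomial-time algorithms have achieved guarantees of $1/2$ [8], $0.382$ [9], $0.364$ [3], $0.3393$ [19] and $1/3$ [10], and recently $0.30954$ [15]. For symmetric equilibria of symmetric games, the guarantee $1/3$ [14] was recently improved to $1-1/\sqrt2$ [18]. (Several of these bounds carry an arbitrarily small additive term.) The algorithms that beat $1/2$ were designed for this purpose and solve auxiliary optimization problems. Feder *et al.* [11] showed that beating $1/2$ by a constant requires supports that grow with the game.

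### B. Fictitious play

In fictitious play [4], each player repeatedly best-responds to the empirical distribution of the other's past actions. These distributions approach equilibrium in zero-sum games [16], but not in general [17].

Conitzer [6] proved that after $r$ rounds they form an $(r+1)/(2r)$-equilibrium, and that this is tight when the number of actions is unrestricted. The closest later work is by Goldberg *et al.* [13]. For games with $n$ actions they lowered the limiting bound by a term of order $1/n$. They also constructed games in which the regret remains at least $1/2-O(1/n^{1-\delta})$ forever. Thus no common stopping time gives a constant below $1/2$.

Those lower bounds concern one way of turning the run into a strategy profile. Conitzer also considered unequal stopping times and nonuniform weights, as a defense against an opponent whose stopping time is adversarial. We use this freedom cooperatively, and leave the dynamics unchanged.

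### C. The guarantee of a run

Let
$$\epsilon^*=\frac{7-\sqrt{17}}8=0.3596\ldots,$$
the smaller root of $4\epsilon^2-7\epsilon+2=0$. We prove the following.

1) After $n^{O(1/\delta)}$ rounds, an explicit reweighting of the run is an $(\epsilon^*+\delta)$-equilibrium (Theorem 1).
2) For symmetric runs, the average over some interval of rounds is a $(1/3+\delta)$-equilibrium (Theorem 2).
3) Neither constant can be improved by any reweighting, however long the run and however ties are broken (Theorem 3).

To our knowledge, these are the first guarantees below $1/2$ by a constant that are obtained from unmodified fictitious play in arbitrary games. The constant $\epsilon^*$ is better than those of [9] and [3]. It does not match the best special-purpose algorithms, and Theorem 3 shows that it cannot.

The upper bound rests on a dichotomy. If some pair of played actions has a large total payoff, a simple repair turns that pair into a good approximate equilibrium. Otherwise, the sum of the players' best-response values must grow slowly. This bounds the sum of their regrets, and unequal stopping times share that sum evenly between them.

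## II. Definitions

Players 1 and 2 have action sets $S$ and $T$, each of size at most $n$, where $n\ge2$. Their utilities $u_1,u_2:S\times T\to[0,1]$ are extended bilinearly to mixed strategies. Their *regrets* at a profile $(x,y)$ are
$$R_1(x,y)=\max_s u_1(s,y)-u_1(x,y),\qquad R_2(x,y)=\max_t u_2(x,t)-u_2(x,y).$$
The profile is an *$\epsilon$-equilibrium* if both are at most $\epsilon$.

Given actions $(s_i,t_i)_{i\ge1}$ and a real number $b>0$, let $\sigma_b$ and $\tau_b$ be the distributions of $s_{\lceil z\rceil}$ and $t_{\lceil z\rceil}$ for $z$ uniform in $(0,b]$. For integer $b$ these are the usual empirical distributions. The sequence is a *run* of fictitious play if, for every $i\ge1$, $s_{i+1}$ is a best response to $\tau_i$ and $t_{i+1}$ is a best response to $\sigma_i$. For an interval $I$ of rounds, $\sigma_I$ and $\tau_I$ are the empirical distributions over $I$. A run is *symmetric* if $S=T$, $u_2(s,t)=u_1(t,s)$ for all $s,t$, and $s_i=t_i$ for all $i$.

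Define the cumulative payoff, its maximum, and the gap between them by
$$U_1(s,b)=b\,u_1(s,\tau_b),\qquad M_1(b)=\max_sU_1(s,b),\qquad G_1(s,b)=M_1(b)-U_1(s,b).$$
All three are zero at $b=0$. Define $U_2,M_2,G_2$ in the same way, and put $M=M_1+M_2$.

As functions of time, $U_p$ and $M_p$ are nondecreasing and 1-Lipschitz, so $G_p$ is 1-Lipschitz. In a run, $G_1(s_i,i-1)=0$, and hence $G_1(s_{\lceil z\rceil},z)\le1$. Since $U_1(s,a)\ge U_1(s,z)-(z-a)^+$, it follows that
$$G_1(s_{\lceil z\rceil},a)\le 1+M_1(a)-M_1(z)+(z-a)^+ .$$
Integrating over $z\in(0,b]$ gives, for all $a,b>0$,
$$ab\,R_1(\sigma_b,\tau_a)\le b+\int_0^b\big(M_1(a)-M_1(z)+(z-a)^+\big)\,dz. \tag{1}$$
The analogous inequality holds for player 2. Inequality (1) is Conitzer's argument [6], with the increments of $M_1$ retained.

## III. Computing better approximate equilibria from the same run

Fix a run and a horizon $r\ge2$. Let
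$$W=\max_{2\le i,j\le r}(u_1+u_2)(s_i,t_j),\qquad \omega=\max_{I\subseteq\{2,\dots,r\}}(u_1+u_2)(\sigma_I,\tau_I),$$
where $I$ ranges over nonempty intervals. By bilinearity, $\omega\le W$.

### A. Repairing a pair with large total payoff

Choose $(s_i,t_j)$ attaining $W$, and write $\alpha=u_1(s_i,t_j)$ and $\beta=u_2(s_i,t_j)$. If $\alpha\ge\beta$, the *repaired profile* is
$$\big(\theta s_i+(1-\theta)\sigma_{j-1},\ t_j\big),\qquad \theta=\frac1{1+\alpha-\beta}.$$
If $\alpha<\beta$, exchange the roles of the players. Balancing two regrets by such a mixture is a standard device; see in particular Tsaknakis and Spirakis [19].

**Lemma 1:** If $W\ge1$, the repaired profile is a $\frac{2-W}{3-W}$-equilibrium. In particular, it is an $\epsilon^*$-equilibrium if $W\ge4\epsilon^*$.

*Proof:* Assume $\alpha\ge\beta$. Player 1's regret is at most $1-\theta\alpha=\theta(1-\beta)$. Player 2's regret is convex in player 1's strategy, and $t_j$ is a best response to $\sigma_{j-1}$. So her regret is also at most $\theta(1-\beta)$.

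Since $\alpha\le1\le W$, we have $1-\beta=\alpha-(W-1)\le\alpha(2-W)$. Therefore
$$\theta(1-\beta)=\frac{1-\beta}{\alpha+(1-\beta)}\le\frac{2-W}{3-W}.$$
The last expression decreases in $W$ and equals $\epsilon^*$ at $W=4\epsilon^*$. ■

### B. Bounding the growth of the best-response values

We next show that $M$ grows at rate at most about $\omega$. Like Robinson [16], we compare cumulative payoffs at the two ends of an interval. Like Goldberg *et al.* [13], we bound the gap of an action by the time since its last use.

We therefore need an interval length at which most of the actions used in a typical interval recur near its end. The next lemma finds one by a pigeonhole argument over scales. Related arguments underlie the local repetition lemma [12] and the regularity lemma for words [2].

Let $(w_j)_{j\in\mathbb Z}$ be a periodic sequence with at most $n$ distinct symbols. Let $x_{j,k}$ be the empirical distribution of the $2^k$ symbols ending at position $j$. Let $d_j(s)$ be the least $d\ge1$ with $w_{j+1-d}=s$, and put
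$$A_{j,k}=2^{-k}\sum_s x_{j,k}(s)\,d_j(s).$$
We write $\mathbb E_j$ for the average over one period.

**Lemma 2:** $\sum_{k\ge1}\mathbb E_jA_{j,k}\le1+12\ln n$.

*Proof:* Let $h_k$ be the average over $j$ of the entropy of $x_{j,k}$. By concavity of entropy, $0=h_0\le h_1\le\dots\le\ln n$. For $0\le i<k$, let
$$\phi_{k,i}=\mathbb E_j\,x_{j,k}\big(\{s:x_{j,i}(s)=0\}\big).$$
We claim that
$$\phi_{k,i}\le4(h_{k+1}-h_i). \tag{2}$$

Split the window of length $2^{k+1}$ ending at $j$ into blocks of length $2^i$. The distribution $x_{j,k+1}$ is the mean of the block distributions $x_{j',i}$, where $j'$ ranges over the ends of the blocks. Hence $h_{k+1}-h_i$ is the average, over $j$ and $j'$, of the relative entropy $\mathrm{KL}(x_{j',i}\,\|\,x_{j,k+1})$. By Jensen's inequality, any two distributions satisfy
$$\mathrm{KL}(P\|P')\ge-\ln P'(\operatorname{supp}P)\ge P'(\{s:P(s)=0\}).$$
For the later half of the blocks, the window of length $2^k$ ending at $j'$ lies inside the large window, so $x_{j,k+1}\ge x_{j',k}/2$ coordinatewise. These blocks contribute at least $\phi_{k,i}/4$ to the average, which proves (2).

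Every integer $1\le d\le2^k$ satisfies $d\le1+\sum_{i=0}^{k-1}2^i\,\mathbf 1[d>2^i]$. Also, $d_j(s)>2^i$ exactly when $x_{j,i}(s)=0$. Thus
$$\mathbb E_jA_{j,k}\le2^{-k}+\sum_{i<k}2^{i-k}\phi_{k,i}.$$
Summing over $k$, using (2), and setting $m=k-i$, we get
$$\sum_{k\ge1}\mathbb E_jA_{j,k}\le1+4\sum_{m\ge1}2^{-m}\sum_{i\ge0}(h_{i+m+1}-h_i)\le1+4\ln n\sum_{m\ge1}(m+1)2^{-m}.$$
The last sum equals 3. ■

**Lemma 3:** Let $\delta>0$, $K=\lceil(2+24\ln n)/\delta\rceil$ and $C=2^{K+2}$. For all real $0\le a\le b\le r$,
$$M(b)-M(a)\le(\omega+\delta)(b-a)+C.$$

*Proof:* Since $M$ is 2-Lipschitz, it suffices to treat integers $1\le a<b\le r$, with $2^{K+1}\le C-4$ in place of $C$. For the same reason, we may assume $b-a>2^K$.

Extend $s_{a+1},\dots,s_b$ and $t_{a+1},\dots,t_b$ periodically, and let $A_{j,k}$ and $A'_{j,k}$ be the corresponding quantities. By Lemma 2, some $1\le k\le K$ has $\mathbb E_j(A_{j,k}+A'_{j,k})\le\delta$. Put $\ell=2^k$.

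Let $a+\ell\le j\le b$ and $I=\{j-\ell+1,\dots,j\}$. An action $s$ played during $I$ has zero gap at time $j-d_j(s)$, so $G_1(s,j)\le d_j(s)$. Consequently,
$$M_1(j)-M_1(j-\ell)\le G_1(s,j)+U_1(s,j)-U_1(s,j-\ell)\le d_j(s)+\ell\,u_1(s,\tau_I).$$
Average over $s\sim\sigma_I$ and add the corresponding inequality for player 2. This gives
$$M(j)-M(j-\ell)\le\ell\,(\omega+A_{j,k}+A'_{j,k}).$$
Now sum over $j$. The right sides total at most $\ell(b-a)(\omega+\delta)$. The left sides total
$$\sum_{i=0}^{\ell-1}\big(M(b-i)-M(a+i)\big)\ge\ell\big(M(b)-M(a)-2\ell\big).$$
Since $2\ell\le2^{K+1}$, the claim follows. ■

### C. Choosing the two stopping times

If $M$ grows at rate $4\epsilon$, then (1) bounds the sum of the regrets at $(\sigma_a,\tau_a)$ by about $2\epsilon$. To balance the regrets, we let the player with the larger bound continue for longer.

**Lemma 4:** Let $\epsilon\ge1/3$, $0<\delta\le1/2$, $C\ge1$ and $r\ge2^{1/\delta}C/\delta$. Suppose that $M(b)-M(a)\le4\epsilon(b-a)+C$ for all $0\le a\le b\le r$. Then $(\sigma_b,\tau_a)$ is an $(\epsilon+9\delta)$-equilibrium for some integers $1\le a,b\le r$.

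*Proof:* Put $r_0=C/\delta$. It suffices to find real $a,b\in[r_0,r]$ with both regrets at most $\epsilon+6\delta$. Rounding $a$ and $b$ up then moves each strategy by at most $1/r_0\le\delta$ in total variation, and each regret by at most $3\delta$.

Define the continuous functions
$$\rho_p(a)=\frac1{a^2}\int_0^a\big(M_p(a)-M_p(z)\big)\,dz\in[0,1/2].$$
For $a\in[r_0,r]$, inequality (1) and the hypothesis give
$$R_p(\sigma_a,\tau_a)\le\rho_p(a)+\delta,\qquad \rho_1(a)+\rho_2(a)\le2\epsilon+\delta. \tag{3}$$
If $\rho_1(a)=\rho_2(a)$ for some such $a$, we are done. Otherwise, by continuity and symmetry, we may assume $\rho_1>\rho_2$ throughout $[r_0,r]$.

There is an $a\in[r_0,r/2]$ such that
$$\rho_1(z)\ge\rho_1(a)-\delta\quad\text{for all }z\in[a,2a]. \tag{4}$$
To find it, start at $r_0$ and move to a violating $z$ as long as one exists. Each move at most doubles $a$ and lowers $\rho_1$ by more than $\delta$. So the process stops at some $a\le2^{1/(2\delta)}r_0\le r/2$.

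Write $\rho=\rho_1(a)$. If $\rho\le\epsilon$, we are done by (3). Otherwise $\rho=(1+\xi)\epsilon$ with $0<\xi\le1/2$. Set $b=a/(1-\xi)\le2a$.

The function $z^{-1}\int_0^zM_1=M_1(z)-z\rho_1(z)$ has derivative $\rho_1(z)$. With (4), this yields, for $z\in[a,b]$,
$$M_1(z)-M_1(a)=z\rho_1(z)-a\rho+\int_a^z\rho_1\ \ge\ 2\rho(z-a)-3\delta a. \tag{5}$$

For player 1, (1) and (5) give
$$ab\,R_1(\sigma_b,\tau_a)\le b+\rho a^2+(\tfrac12-\rho)(b-a)^2+3\delta a(b-a).$$
Since $\frac12-\rho\le2\epsilon-\rho=(1-\xi)\epsilon$, we obtain
$$R_1(\sigma_b,\tau_a)\le(1-\xi)\rho+(\tfrac12-\rho)\frac{\xi^2}{1-\xi}+4\delta\le(1-\xi^2)\epsilon+\xi^2\epsilon+4\delta=\epsilon+4\delta.$$

For player 2, (3) gives $\rho_2(a)\le(1-\xi)\epsilon+\delta$. The hypothesis, (5) and $C\le\delta a$ give
$$M_2(b)-M_2(a)\le2(1-\xi)\epsilon(b-a)+4\delta a.$$
Her version of (1) reads
$$ab\,R_2(\sigma_b,\tau_a)\le a+a^2\rho_2(a)+a\big(M_2(b)-M_2(a)\big).$$
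Therefore $R_2(\sigma_b,\tau_a)\le(1-\xi)^2\epsilon+2\xi(1-\xi)\epsilon+6\delta\le\epsilon+6\delta$. ■

### D. The resulting guarantees

**Theorem 1:** Consider any run of fictitious play in a game with at most $n$ actions per player, and any $r\ge2$. Among the profiles $(\sigma_b,\tau_a)$ with $a,b\in\{1,\dots,r\}$ and the repaired profile, at least one is an $\epsilon_r$-equilibrium, where
$$\epsilon_r=\frac{7-\sqrt{17}}8+\frac{210\ln n}{\ln r}.$$

*Proof:* Let $\delta=21\ln n/\ln r$. The claim is trivial unless $\delta\le1/10$, which we assume. With $C$ as in Lemma 3,
$$\log_2\frac{2^{1/\delta}C}{\delta}\le\frac{3+24\ln n}\delta+\log_2\frac1\delta+3\le\frac{4+24\ln n}\delta\le\frac{21\log_2n}\delta=\log_2r.$$
If $W\ge4\epsilon^*$, apply Lemma 1. Otherwise $\omega<4\epsilon^*$, and Lemma 3 supplies the hypothesis of Lemma 4 with $\epsilon=\epsilon^*+\delta/4$. We obtain an $(\epsilon^*+10\delta)$-equilibrium. ■

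The best of these candidates can be found in time polynomial in $r$ and the size of the game. Since $(\sigma_r,\tau_r)$ is among them, the best candidate also satisfies Conitzer's bound $(r+1)/(2r)$.

Some dependence of $r$ on $n$ is unavoidable. In Conitzer's tight example on $\{1,\dots,n\}$, a player earns 1 if her action is strictly larger than her opponent's and 0 otherwise, and the run begins $(1,1),(2,2),\dots$. For $r<n$, every profile on the played actions has total payoff at most 1, while deviating to action $n$ earns 1. So one player has regret at least $1/2$.

**Theorem 2:** For every symmetric run and every $r\ge2$, there is an interval $I\subseteq\{1,\dots,r\}$ such that the symmetric profile $(\sigma_I,\tau_I)$ is a $(1/3+210\ln n/\ln r)$-equilibrium.

*Proof:* Take $\delta$ and $C$ as in the preceding proof. If $\omega\ge4/3$, an interval attaining $\omega$ gives each player a payoff of at least $2/3$, and hence a regret of at most $1/3$. Otherwise take $I=\{1,\dots,r\}$. Since $M_1=M_2=M/2$, inequality (1) and Lemma 3 bound both regrets by $(\omega+\delta)/4+C/(2r)+1/r\le1/3+2\delta$. ■

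## IV. Games in which no reweighting does better

We now show that both constants are optimal. The game has three kinds of actions.

- *Opening actions* start the run, in the manner of Conitzer's example.
- *Cycle actions* are then played in blocks of slowly increasing length. This mechanism is taken from Goldberg *et al.* [13]. In our version, successive blocks can favor the two players in turn.
- *Threat actions* are never played, but they give profitable deviations from uneven reweightings. Actions indexed by small sets of the opponent's actions appear in the support lower bounds of [1], [11].

### A. The game

Let $\kappa=(\sqrt{17}-3)/2=0.5615\ldots$, so that
$$\kappa^2+3\kappa=2,\qquad \epsilon^*=\frac{2-\kappa}4=\frac\kappa{1+\kappa}.$$
We use $(\alpha,\beta)=(1,1-\kappa)$ for the general bound and $(\alpha,\beta)=(2/3,2/3)$ for the symmetric bound. In both cases, put $v=(\alpha+\beta)/2$.

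Fix $0<\gamma\le1/10$, and let
$$\eta=\gamma^2/200,\qquad L=\lceil2/\eta\rceil,\qquad Q=\lceil L/\eta\rceil.$$
Choose an integer $H\ge3$ with $\sum_{i\ge H-1}(1+4\eta)^{-i}\le\eta^2$, and let $N=2H+2$.

The players have the same action set. We write $\pi_p(i,j)$ for the payoff of player $p$ when she plays $i$ and her opponent plays $j$. Payoffs not specified below are zero.

*Cycle actions* are the residues modulo $N$. They are grouped into the *pairs* $\{1,2\},\dots,\{N-1,N\}$. Let $(m_1(j),m_2(j))$ be $(\alpha,\beta)$ for odd $j$ and $(\beta,\alpha)$ for even $j$. For cycle actions $i,j$, with $d=(i-j)\bmod N$, set
$$\pi_p(i,j)=\begin{cases}m_p(j)-\eta&d=0,\\ m_p(j)&d=1,\\ m_p(j)-\eta(1+8\eta)&2\le d\le H,\\ 0&d>H.\end{cases}$$

*Opening actions* are $o_1,\dots,o_Q$. Against $o_k$, the action $o_{k+1}$ earns $v+\eta$, every later opening action earns $v$, and cycle action $i$ earns
$$v-\frac LQ\big(\pi_p(1,0)-\pi_p(i,0)\big)\in[v-\eta,v].$$

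*Threat actions* correspond to all functions $g$ on the cycle of the following form. At most $1/\gamma$ pairs are *marked*, and $g=1$ on both members of a marked pair. On each unmarked pair, $g$ takes the values $1$ and $2v-1$, in either order. Threat $g$ earns $g(j)-\gamma$ against cycle action $j$, and $v-\gamma$ against each opening action.

This game is finite and its payoffs lie in $[0,1]$. It is symmetric when $\alpha=\beta$.

### B. Following the run

**Lemma 5:** Delete the threat actions. Then every run starting at $(o_1,o_1)$ plays $(o_k,o_k)$ in round $k$ for $k\le Q$, and continues with phases $k=1,2,\dots$. Phase $k$ consists of $b_k\ge1$ rounds of $(k,k)$, followed by $e_k\ge0$ rounds in which one player plays $k+1$ and the other plays $k$. With $\ell_k=b_k+e_k$ and $\ell_0=L$,
$$(1+4\eta)\ell_{k-1}\le\ell_k\le(1+14\eta)\ell_{k-1},\qquad e_k\le\eta\ell_k. \tag{6}$$

*Proof:* After $k<Q$ opening rounds, $o_{k+1}$ has cumulative payoff $vk+\eta$ and every other action has at most $vk$. After $Q$ rounds, cycle action 1 is the unique best response, with cumulative payoff $vQ$. Opening actions earn zero against the cycle, so they are never played again.

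Up to a constant common to all cycle actions, the opening contributes $L\pi_p(i,0)$ to the cumulative payoff of cycle action $i$. We may therefore replace it by a phase 0 consisting of $L$ rounds of $(0,0)$. Let $V(i)$ denote the resulting cumulative payoff of $i$, for the player under consideration.

We proceed by induction. Suppose that phases $0,\dots,k-1$ are as claimed and that both players now choose $k$. Write $\ell=\ell_{k-1}$. Call the phases with index at most $k-H$ *old*, and the others *recent*. By (6) and the choice of $H$, the old phases have total length at most $\eta^2\ell$. They therefore affect any difference of cumulative payoffs by at most $\eta^2\ell$. The recent phases, including phase $k$, involve the actions $k-H+1,\dots,k+1$.

*Both players play $k$.* Against $k$, action $k+1$ earns strictly the most and action $k$ strictly the second most. So after a round against $k$, a player who was at $k$ chooses $k$ or $k+1$, and a player who was at $k+1$ stays there.

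After $b$ rounds of $(k,k)$, the opponent's recent actions include $k$ between $b$ and $b+\eta\ell$ times, and $k-1$ between $(1-\eta)\ell$ and $(1+\eta)\ell$ times. Each $k$ adds $\eta$ to $V(k+1)-V(k)$, each $k-1$ subtracts $\eta(1+8\eta)$, and the earlier recent actions contribute nothing. Thus, for both players,
$$\Big|V(k+1)-V(k)-\eta\big(b-(1+8\eta)\ell\big)\Big|\le4\eta^2\ell. \tag{7}$$
It follows that the first switch occurs after $b_k$ rounds, where
$$(1+4\eta)\ell\le b_k\le(1+12\eta)\ell+1.$$
If both players switch then, $e_k=0$.

*One player has switched.* That player stays at $k+1$ as long as she faces $k$. Consider the other player. By (7), her difference $V(k+1)-V(k)$ starts at $-8\eta^2\ell$ or more. It increases by $m_p(k+1)-\eta\ge1/3$ in each round. Hence she leaves $k$ after
$$e_k\le24\eta^2\ell+1\le\eta\ell$$
rounds, where we used $\eta\ell\ge2$.

It remains to check that she moves to $k+1$. The actions $k-H,\dots,k-1$ were strictly behind $k$ after the rounds of $(k,k)$, and they earn zero against $k+1$. Now let $k+2\le i\le k+H+1$. Compared with $i$, action $k+1$ earns at least as much against each of $k-H+1,\dots,k-1$, at least $\eta$ more against $k$, and at most $\eta$ less against $k+1$. So throughout these rounds,
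$$V(k+1)-V(i)\ge\eta b_k-\eta e_k-\eta^2\ell>0.$$
She therefore moves to $k+1$, and phase $k+1$ begins. The bounds on $b_k$ and $e_k$ imply (6). ■

**Lemma 6:** Along any run described in Lemma 5, no threat is ever a best response. Hence Lemma 5 also describes every run of the full game from $(o_1,o_1)$.

*Proof:* During the opening a threat earns only $v-\gamma$ per round, so it is not a best response. Fix a player $p$ and a threat $g$. Define the *lead* of $g$ as its cumulative payoff minus the largest cumulative payoff of a cycle action. At the end of the opening, the lead is $-\gamma Q$.

In each later round, the largest cumulative payoff increases by at least the payoff that $p$ actually receives. So phase $j$ increases the lead by at most
$$b_j\big(g(j)-\gamma-m_p(j)+\eta\big)+e_j\le\ell_j\big(g(j)-m_p(j)-\gamma+3\eta\big).$$

Consider any time in phase $k+1$, where $k\ge0$, and put $\Lambda=\sum_{j=1}^k\ell_j$. We bound $\sum_{j=1}^k\ell_j(g(j)-m_p(j))$ in three parts.

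- On an unmarked pair, the two values of $g-m_p$ sum to zero and have absolute value at most 1. By (6), the completed passes through unmarked pairs contribute at most $14\eta\Lambda$.
- At most $2/\gamma$ actions lie in marked pairs. The phases of each have total length at most $\ell_k\sum_{i\ge0}(1+4\eta)^{-iN}\le2\ell_k$.
- An unfinished pair contributes at most $\ell_k$.

Phase $k+1$ itself adds at most $2\ell_k$ to the lead. Moreover, (6) gives $\ell_k\le L+14\eta\Lambda$. The lead is therefore at most
$$-\gamma Q+(17\eta-\gamma)\Lambda+\frac7\gamma\,\ell_k\le\Big(\frac{7L}\gamma-\gamma Q\Big)+\Big(17\eta+\frac{98\eta}\gamma-\gamma\Big)\Lambda.$$
Both parenthesized terms are negative, by the choice of $\eta$ and $Q$. ■

### C. Bounding the regret of every reweighting

Let $(x,y)$ be any profile supported on opening and cycle actions. We reduce its analysis to a $3\times3$ calculation.

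Call a pair *heavy* for $y$ if its probability under $y$ exceeds $\gamma$, and *light* otherwise. Decompose $y=y^0+y^1+y^2$ as follows.

- The part $y^0$ agrees with $y$ on opening actions. On both members of a light pair it equals the smaller of their two probabilities. On heavy pairs it is zero.
- The parts $y^1$ and $y^2$ are what remains on the odd and even cycle actions, respectively.

Let $Y=(Y_0,Y_1,Y_2)$ be the masses of the three parts. Decompose $x$ by the same rule, with masses $X=(X_0,X_1,X_2)$.

Define vectors indexed by $0,1,2$:
$$f=(v,1,1),\qquad\mu=(v,\alpha,\beta),\qquad\nu=(v,\beta,\alpha).$$
For $0<\lambda\le1$, define the matrix
$$D^\lambda_{ab}=\lambda f_b+f_a-\begin{cases}\lambda\mu_b+\nu_a&a=b\in\{1,2\},\\ \max(\lambda\mu_b,\nu_a)&\text{otherwise.}\end{cases}$$

**Lemma 7:** For $0<\lambda\le1$,
$$\lambda R_1(x,y)+R_2(x,y)\ge X^\top D^\lambda Y-5\gamma.$$
The same inequality holds with $R_1,R_2$ exchanged and $X,Y$ replaced by $(Y_0,Y_2,Y_1),(X_0,X_2,X_1)$.

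*Proof:* There are at most $1/\gamma$ heavy pairs for $y$. Consider the threat that marks them and assigns the value 1 to the more probable member of each light pair. Against $y$, it earns exactly $vY_0+Y_1+Y_2-\gamma$.

For opening and cycle actions, let $\chi(i,j)$ indicate that $\pi_p(i,j)>0$; this does not depend on $p$. Setting $m_p=v$ on opening actions, we have $\pi_p(i,j)\le m_p(j)\chi(i,j)+\eta$.

For fixed $i$, the cycle actions $j$ with $\chi(i,j)=1$ form a possibly empty arc, which splits at most two pairs. On each pair, $y^0$ is constant and at most $\gamma/2$, and $m_1$ has mean $v$. Since $|m_1-v|\le1/2$, it follows that
$$\sum_jy^0(j)m_1(j)\chi(i,j)\le v\sum_jy^0(j)\chi(i,j)+\gamma/2.$$

Draw $(i,a)$ with probability $x^a(i)$ and, independently, $(j,b)$ with probability $y^b(j)$. The estimates above, and their counterparts for player 2, give
$$R_1\ge\mathbb E[f_b-\mu_b\chi(i,j)]-2\gamma,\qquad R_2\ge\mathbb E[f_a-\nu_a\chi(j,i)]-2\gamma.$$

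We have $\chi(i,j)+\chi(j,i)\le1$ unless $i=j$ is a cycle action. In that case, either $a=b\in\{1,2\}$ or one of $a,b$ is zero. The event that $i=j$ is a cycle action and one of $a,b$ is zero has probability at most $\gamma$. Outside this event,
$$\lambda\big(f_b-\mu_b\chi(i,j)\big)+f_a-\nu_a\chi(j,i)\ge D^\lambda_{ab},$$
and on it the inequality fails by at most 1. Taking expectations proves the first statement.

The second statement follows in the same way, because exchanging the labels 1 and 2 fixes $f$ and exchanges $\mu$ with $\nu$. ■

**Lemma 8:** Every profile supported on opening and cycle actions satisfies $\max(R_1,R_2)\ge v/2-5\gamma$.

*Proof:* By Lemma 7, it suffices to find $\lambda\in(0,1]$ with $X^\top D^\lambda Y\ge(1+\lambda)v/2$, possibly after the exchange described there.

If $\alpha=\beta=2/3$, every entry of $D^1$ is $2/3$, $1$ or $4/3$. So $\lambda=1$ works.

Now let $(\alpha,\beta)=(1,1-\kappa)$, so that $v=1-\kappa/2=2\epsilon^*$. Let $J$ be the all-ones matrix. Direct substitution gives
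$$D^1=vJ+\frac\kappa2\begin{pmatrix}0&0&1\\1&-\kappa&3\\0&1&-\kappa\end{pmatrix},\qquad D^\kappa=\kappa\begin{pmatrix}v&1&1\\1+v&1&2\\v&1&\kappa\end{pmatrix},$$
$$D^{4/5}=\begin{pmatrix}0.8v&v&0.8\\1&\kappa&0.8+\kappa\\0.8v&0.8&0.8\kappa\end{pmatrix}.$$

*Case 1: $Y_1\le1/(1+\kappa)$ and $X_2\le1/(1+\kappa)$.* Dropping the nonnegative terms $X_1Y_2+X_2Y_1$, we find
$$\frac2\kappa\big(X^\top D^1Y-v\big)\ge X_1\big(1-(1+\kappa)Y_1\big)+Y_2\big(1-(1+\kappa)X_2\big)\ge0.$$
So $\lambda=1$ works.

The exchange in Lemma 7 swaps $Y_1$ with $X_2$. Outside Case 1 we may therefore assume $Y_1>1/(1+\kappa)>3/5$.

*Case 2: $Y_1>3/5$ and $X_1\ge1/3$.* The entries of $X^\top D^\kappa/\kappa$ are $v+X_1$, $1$ and $X_0+2X_1+\kappa X_2$. Since $v>2/3$ and $\kappa>1/2$, all three are at least 1. Hence $X^\top D^\kappa Y\ge\kappa=(1+\kappa)\epsilon^*$.

*Case 3: $Y_1>3/5$ and $X_1<1/3$.* The vector $Y$ is a convex combination of $(0,1,0)$, $(0.4,0.6,0)$ and $(0,0.6,0.4)$. Since $v>0.719$ and $\kappa>0.561$, their images under $D^{4/5}$ are coordinatewise at least
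$$(0.71,\,0.56,\,0.80),\qquad(0.66,\,0.73,\,0.71),\qquad(0.75,\,0.88,\,0.65).$$
Because $X_1<1/3$, each of these has inner product at least $0.65$ with $X$. Finally, $0.65>\frac95\epsilon^*=0.6473\ldots$. ■

Lemmas 5–8 together give the lower bound.

**Theorem 3:** For every $\delta>0$ there are a finite game and an initial pair of actions with the following property. However ties are broken, no profile supported on the actions played during the entire infinite run is an $(\epsilon^*-\delta)$-equilibrium. The same holds, with $1/3$ in place of $\epsilon^*$, for a symmetric game and a symmetric initial pair.

*Proof:* Take $\gamma<\delta/5$ and start at $(o_1,o_1)$. By Lemma 6, only opening and cycle actions are played. Apply Lemma 8, noting that $v/2$ equals $\epsilon^*$ for the first choice of $(\alpha,\beta)$ and $1/3$ for the second. ■

In the second game, the run is symmetric whenever the players use the same tie-breaking rule. So Theorem 3 matches Theorem 2 as well as Theorem 1.

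## V. Conclusions

The constant $1/2$ in the guarantee for fictitious play comes from averaging both players over the same initial segment of the run. If the played actions may be weighted freely, the worst-case constant is exactly $(7-\sqrt{17})/8$, and it is exactly $1/3$ for symmetric runs. Separate stopping times and one repaired profile suffice to approach the first constant, and polynomially many rounds bring the guarantee within any fixed distance of it.

Selecting the profile uses both players' payoffs, so these results concern fictitious play as a method of computation, and not as uncoordinated learning. The bound $n^{210/\delta}$ on the number of rounds is also far from practical, and we have not optimized it. The true number of rounds needed remains open, including whether $O(n)$ rounds suffice to beat $1/2$ by a constant.
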